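# Tractable Action Sets for LinUCB: A General Algorithm for Bilinear Maximization and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for linear bandits maximize $x^\top\theta$ over an action set $\mathcal X\subset\mathbb R^d$ and a confidence ellipsoid $\Theta$. Zhang, Hadiji and Combes solved this problem on ellipsoids, showed that it is hard on $\ell_p$ balls with $p>2$, and asked for a systematic method for other sets. We give such a method and prove that, under an exponential time hypothesis, it is nearly optimal on *every* quadratically convex set. The complexity is governed by a geometric rank $r$ of $\mathcal X$. Our algorithm reaches accuracy $\varepsilon$ in time $(d/\varepsilon)^{O(r)}$, and Max-Cut on $r$ vertices reduces to the problem on the same set at accuracy $(\varepsilon/d)^{O(1)}$. The algorithm also handles non-ellipsoidal $\Theta$. It solves every tractable law-invariant family of action sets, and we characterize these families exactly.

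## 1 Introduction

### 1.1 Optimism in Linear Bandits

In a linear bandit, a learner plays actions $x_t\in\mathcal X$ and observes noisy rewards with mean $x_t^\top\zeta$, where $\zeta$ is unknown. LinUCB and its variants [2, 3] keep an ellipsoid that is likely to contain $\zeta$, and play the action with the largest plausible reward. Their regret over $T$ rounds is $\tilde O(d\sqrt T)$.

This action must be computed accurately. Zhang, Hadiji and Combes [1, Proposition 1] show that a relative error $\varepsilon$ in each round can cost regret of order $\varepsilon T$. What matters is therefore the cost of inverse-polynomial accuracy.

### 1.2 The Bilinear Maximization Problem

Each round requires solving
$$\text{maximize } x^\top\theta\quad\text{subject to }(x,\theta)\in\mathcal X\times\Theta. \tag{$P_B$}$$
Unless stated otherwise, $\Theta=\{\theta:\|\theta-c\|_W\le1\}$. The set $\mathcal X$ is fixed and $(c,W)$ is the input. The optimal value is $\mathrm{val}=\max_{x\in\mathcal X}\,c^\top x+\|x\|_{W^{-1}}$. An *$\varepsilon$-solution* is a feasible pair with value at least $(1-\varepsilon)\mathrm{val}$.

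By [1], $P_B$ is tractable on ellipsoids and on polytopes with few vertices, and $\mathcal{NP}$-hard on $\ell_p$ balls with $p>2$. That paper asks for a systematic way to treat more sets $\mathcal X$, and whether $\Theta$ has to be an ellipsoid.

We answer both questions for *quadratically convex* sets [4]. These are the convex bodies obtained by intersecting any family, finite or not, of centered axis-aligned ellipsoids and elliptic cylinders. They include ellipsoids, boxes, $\ell_p$ balls with $p\ge2$, and sets defined by energy budgets on overlapping groups of coordinates.

### 1.3 Our Contributions

1. We give one algorithm, `Atlas`, for $P_B$ on any two compact convex sets. Its input is a cover of the optimality conditions of each set by affine subspaces. Its expected cost is one linear system per pair of subspaces (Theorem 2).
2. We determine the complexity of $P_B$ on each quadratically convex set, up to a logarithmic factor in the exponent and a polynomial change of accuracy (Theorem 1). We assume no smoothness, no algebraic description and no permutation symmetry. The classification extends to quadratically convex $\Theta$ (Corollary 2).
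3. We classify law-invariant families, such as simplices, $\ell_p$ balls and permutohedra. Unless $\mathcal{NP}\subset\mathcal P/\mathrm{poly}$, such a family is tractable exactly when its support function depends only on the minimum, maximum, mean and variance of its argument. In that case `Atlas` solves it (Theorem 4).

As in [1], the lower bounds concern worst-case ellipsoids. They do not rule out low regret by other methods.

### 1.4 Related Work

**Tractable quadratic problems.** Quadratic optimization with a fixed number of quadratic constraints takes polynomial time [5, 6]. Bienstock and Michalka [7] treat a ball cut by a polyhedron with few faces meeting the ball. These are sufficient conditions, and they rely on explicit equations. Our algorithm borrows an idea from Barvinok [5]: for generic data, the stationarity equations have a small kernel for all multipliers at once. A quantitative form of this idea, using random perturbations and a net of multipliers, appears in [8].

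**Approximation and hardness.** Nesterov [9] approximates convex quadratic maximization over quadratically convex sets within a factor $\pi/2$. On $\ell_p$ balls with $p>2$, some constant factor is $\mathcal{NP}$-hard [10]. For $p=4/3$, inverse-polynomial accuracy is $\mathcal{NP}$-hard [11]. The closest general theory is that of Bhattiprolu, Lee and Naor [12], who relate constant-factor approximability of quadratic forms to type and cotype. These invariants do not separate the Euclidean ball from the $\ell_4$ ball, which is the distinction that LinUCB requires.

**Avoiding $P_B$.** Sampling methods can reach the optimal order of regret using only linear optimization [13, 14]. Our subject is the cost of optimism itself.

Section 2 states the main theorem and proves its lower bound. Section 3 presents `Atlas`, and Section 4 applies it to quadratically convex sets. Section 5 treats law-invariant families, with one proof deferred to the appendix.

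**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $x^2=x\odot x$. Inequalities between vectors are entrywise. For $B\subset[d]$, $\bar B$ is its complement and $x_B$ is the restriction of $x$ to $B$. We count arithmetic operations, with cubic cost for a singular value decomposition. Convex programs over $\mathcal X$, and over the sets derived from it below, count as polynomial-time steps. The ellipsoid method provides this from a membership oracle [15].

## 2 Model and Complexity

### 2.1 The Rank of a Quadratically Convex Set

Let $d\ge2$. A quadratically convex set has the form
$$\mathcal X=\{x:x^2\in K\},$$
where $K\subset\mathbb R^d_+$ is compact, convex and *down-closed*: if $0\le y'\le y\in K$, then $y'\in K$. Rescaling coordinates maps ellipsoids to ellipsoids, so we assume $\max_{y\in K}y_i=1$ for all $i$. Then $\mathcal X$ contains the unit ball and lies in $[-1,1]^d$. Define
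$$\Lambda=\{\lambda\ge0:\lambda^\top y\le1\text{ for all }y\in K\}\subset[0,1]^d.$$
We have $\mathcal X=\{x:\lambda^\top x^2\le1\text{ for all }\lambda\in\Lambda\}$.

**Definition 1.** Let $\delta\in(0,1/2)$. A set $B\subset[d]$ is *$\delta$-rigid* if there are $z\in K$ and $\lambda\in[0,1]^B$ such that, for all $y\in K$,
$$y_{\bar B}\ge z_{\bar B}-\delta\mathbf 1\ \text{ and }\ \lambda^\top y_B\ge\lambda^\top z_B-\delta\quad\Longrightarrow\quad y_i>0\text{ for all }i\in B.$$
The *rank* $r_\delta(\mathcal X)$ is the largest size of a $\delta$-rigid set.

In words, once the other coordinates are frozen, some linear objective on $K$ needs every coordinate of $B$. Singletons are rigid, so $1\le r_\delta\le d$. The rank can only grow as $\delta$ decreases.

**Proposition 1.**

(a) If $K=\{y\ge0:Ly\le\mathbf 1\}$ and at most $m$ rows of $L$ are tight at any point of $K$, then $r_\delta\le m$.

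(b) If $K=\{y\ge0:Ly\in\mathcal C\}$ for some $\mathcal C\subset\mathbb R^m$, then $r_\delta\le m$.

(c) The $\ell_p$ ball with $p>2$ has $r_\delta=d$ whenever $\delta<(1-2/p)/d$.

*Proof.* For (a), maximize $\lambda^\top y_B$ over the points of $K$ with $y_{\bar B}=z_{\bar B}$. An optimal vertex has at most $m$ nonzero entries in $B$. For (b), do the same with the extra constraint $Ly=Lz$. For (c), take $B=[d]$ and $\lambda=\mathbf 1$. Forcing one coordinate to zero lowers the maximum from $d^{1-2/p}$ to $(d-1)^{1-2/p}$. ∎

Ellipsoids thus have rank one. Part (a) allows exponentially many constraints, and part (b) allows constraints with no algebraic description.

### 2.2 The Rank Determines the Complexity

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every quadratically convex $\mathcal X\subset\mathbb R^d$ and all $\varepsilon,\delta\in(0,1/2)$.

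(i) Given an integer $r\ge r_{(\varepsilon/d)^C}(\mathcal X)$, `Atlas` returns an $\varepsilon$-solution of $P_B$ with probability at least $0.98$. Its expected time is $(d/\varepsilon)^{O(r)}$ times a polynomial in the input length.

(ii) The Max-Cut decision problem on graphs with $r_\delta(\mathcal X)$ vertices reduces to computing one $(\delta/d)^C$-solution of $P_B$ on $\mathcal X$. The reduction is deterministic and takes time $\mathrm{poly}(d,\log(1/\delta))$. It uses $O(d\log(d/\delta))$ bits of advice that depend only on $\mathcal X$ and $\delta$.

Repeating the algorithm and keeping the best output makes the failure probability negligible. An additive error $T^{-1/2}$ per round adds $\sqrt T$ to the usual regret bound. Hence, on sets of bounded rank, LinUCB runs in time $\mathrm{poly}(d,T)$ and keeps its $\tilde O(d\sqrt T)$ regret.

For the converse we use the following non-uniform form of the exponential time hypothesis [16].

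**(H)** For some $c_0>0$ and all large $n$, Max-Cut on $n$ vertices requires circuits of size $2^{c_0n}$.

**Corollary 1.** Assume (H). There is a constant $C'$ such that, for every quadratically convex $\mathcal X$, the following holds. If some circuit of size $S$ computes $(\varepsilon/d)^{C'}$-solutions of $P_B$ on $\mathcal X$, for inputs with $O(\log(d/\varepsilon))$ bits per entry, then `Atlas` computes $\varepsilon$-solutions in time $(Sd/\varepsilon)^{O(\log(d/\varepsilon))}$.

In particular, $P_B$ on a sequence $(\mathcal X_d)$ of such sets is solvable in time $\exp(\mathrm{polylog}(d/\varepsilon))$ if and only if $r_\delta(\mathcal X_d)\le\mathrm{polylog}(d/\delta)$.

*Proof.* Put $\delta=(\varepsilon/d)^C$. Part (ii) and (H) give $r_\delta=O(\log(Sd/\varepsilon))$. Now apply part (i). ∎

### 2.3 Sets of High Rank Are Hard

*Proof of Theorem 1(ii).* Let $B$ be a largest $\delta$-rigid set, with witnesses $z$ and $\lambda$. We build a convex quadratic whose near-maximizers on $\mathcal X$ are close to the vertices of a box indexed by $B$. We then add a small cut objective.

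<u>Step 1: Exposing one point of $K$.</u> Let $M=2d/\delta$, $\rho=\delta/(4d)$ and
$$\psi(y)=\lambda^\top y_B-M\sum_{j\in\bar B}(z_j-y_j)_+.$$
Let $y^\star$ maximize $\psi(y)+\rho\mathbf 1^\top y+\rho\|y\|^2$ over $K$. The last two terms sum to a number in $[0,\delta/2]$, so $\psi(y^\star)\ge\lambda^\top z_B-\delta/2$. This gives
$$\lambda^\top y_B^\star\ge\lambda^\top z_B-\delta/2,\qquad y^\star_{\bar B}\ge z_{\bar B}-\delta\mathbf 1.$$
It follows that $y_i^\star>\delta/2$ for all $i\in B$. Otherwise, setting that entry to zero would contradict rigidity.

Expanding $\|y\|^2$ around $y^\star$ shows that, for all $y\in K$,
$$\psi(y)-\psi(y^\star)+\rho(\mathbf 1+2y^\star)^\top(y-y^\star)\le-\rho\|y-y^\star\|^2.$$
The left side is concave in $y$ and is maximized over $K$ at $y^\star$. So $\psi$ has a supergradient $g$ at $y^\star$ such that $\nu=g+\rho(\mathbf 1+2y^\star)$ satisfies $\nu^\top(y-y^\star)\le0$ on $K$. We have $g_B=\lambda$ and $0\le g_{\bar B}\le M\mathbf 1$. Hence $\nu\ge\rho\mathbf 1$, and
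$$g^\top(y-y^\star)\le\psi(y)-\psi(y^\star)+M\|y_{\bar B}-y^\star_{\bar B}\|_1.$$
We now have two upper bounds on $\nu^\top(y-y^\star)$. Their convex combination gives, for all $t\in[0,1]$ and $y\in K$,
$$\nu^\top(y-y^\star)\le-t\rho\|y-y^\star\|^2+tM\|y_{\bar B}-y^\star_{\bar B}\|_1.\tag{1}$$

<u>Step 2: A convex quadratic with $2^{|B|}$ peaks.</u> Let $a=\sqrt{y^\star}$ and
$$q_0(x)=\nu^\top(x^2-y^\star)-\tfrac\rho2\|x_{\bar B}-a_{\bar B}\|^2.$$
This function is strongly convex and nonpositive on $\mathcal X$. It vanishes at $(s\odot a_B,a_{\bar B})\in\mathcal X$ for every $s\in\{\pm1\}^B$.

For $x\in\mathcal X$ and $i\in B$, put $w_i=x_i/a_i$ and $e_i=|w_i^2-1|$. With $y=x^2$,
$$\|y-y^\star\|^2\ge\frac{\delta^2}4\sum_{i\in B}e_i^2,\qquad\|y_{\bar B}-y^\star_{\bar B}\|_1\le2\sqrt d\,\|x_{\bar B}-a_{\bar B}\|.$$
Insert these bounds in (1) and maximize over the value of $\|x_{\bar B}-a_{\bar B}\|$. We get
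$$q_0(x)\le-\frac{t\rho\delta^2}4\sum_{i\in B}e_i^2+\frac{2t^2M^2d}\rho.\tag{2}$$

<u>Step 3: Adding the graph.</u> Consider a graph on $B$ with edge set $E$ and maximum cut $\mathrm{mc}$. Define
$$q(x)=q_0(x)+\beta\sum_{\{i,j\}\in E}(w_i-w_j)^2,\qquad t=\frac{\rho^2\delta^2}{18M^2d^4},\qquad\beta=\frac{t\rho\delta^2}{9d^3}.$$
Let $s_i\in\{\pm1\}$ be the sign of $w_i$. Since $|w_iw_j|$ lies between $w_i^2$ and $w_j^2$,
$$(w_i-w_j)^2\le(s_i-s_j)^2+3(e_i+e_j).$$
The last term of (2) equals $\beta$. Also, $3\beta de_i-t\rho\delta^2e_i^2/4\le\beta/d$ for each $i$. Together with the sign vectors of Step 2, this proves
$$4\beta\,\mathrm{mc}\le\max_{\mathcal X}q\le4\beta\,\mathrm{mc}+2\beta.$$

<u>Step 4: Writing the test as $P_B$.</u> To decide whether $\mathrm{mc}\ge j$, where $j\ge1$, put $\ell=(4j-1)\beta$. Write $q(x)=x^\top Qx+2b^\top x+q(0)$, and note that $\ell'=\ell-q(0)\ge3\beta$. Set
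$$c=b/\ell',\qquad W^{-1}=Q/\ell'+cc^\top.$$
Then $q(x)\le\ell$ is equivalent to $\|x\|_{W^{-1}}\le|1-c^\top x|$. Since $\|x\|_{W^{-1}}\ge|c^\top x|$, it is also equivalent to $c^\top x+\|x\|_{W^{-1}}\le1$.

If $\mathrm{mc}<j$, then $\max_{\mathcal X}q\le\ell-\beta$, so $\mathrm{val}\le1$. If $\mathrm{mc}\ge j$, then $q(x)\ge\ell+\beta$ for some $x\in\mathcal X$. The coefficients of $q$ and the number $1/\beta$ are at most $(d/\delta)^{O(1)}$. Hence $q((1-\epsilon_0)x)>\ell$ for some $\epsilon_0=(\delta/d)^{O(1)}$, and so $\mathrm{val}>1/(1-\epsilon_0)$.

The advice is $(B,\nu,a)$. All margins are $(\delta/d)^{O(1)}$, so $O(\log(d/\delta))$ bits per number suffice. ∎

## 3 The `Atlas` Algorithm

### 3.1 The Algorithm

In this section, $\mathcal X$ and $\Theta$ are arbitrary compact convex sets with linear maximization oracles.

**Definition 2.** A *chart* is a $d$-dimensional affine subspace of $\mathbb R^{2d}$. A *$\gamma$-atlas* of $\mathcal X$ is a finite family of charts with the following property. If $\|u\|<2$ and $x$ is the unique maximizer of $u^\top x$ over $\mathcal X$, then $(x,u)$ is within distance $\gamma$ of some chart.

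Both tractable cases of [1] have small atlases.

- A polytope has one chart $\{v\}\times\mathbb R^d$ for each vertex $v$.
- Let $\Theta$ be an ellipsoid inside the unit ball. The maximizer in direction $v$ is $c+\mu W^{-1}v$, where $\mu=1/\|v\|_{W^{-1}}$. If $\gamma\le\|v\|<2$, then $\mu\in[1/2,\|W\|^{1/2}/\gamma]$. Cover this range by a geometric grid of ratio $1+\gamma$. The resulting charts $\{\theta=c+\mu W^{-1}v\}$, together with $\{v=0\}$, form a $\gamma$-atlas.

At an optimum, $x$ and $\theta$ are best responses to each other. On a pair of charts, this condition is a square linear system. The difficulty is that the system can have a large kernel, and searching that kernel takes exponential time. We therefore perturb the right-hand side at random. A system with a large kernel is then consistent with exponentially small probability, which pays for the search.

For $\varepsilon\in(0,1)$, set
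$$\eta=\frac\varepsilon{10\sqrt d},\qquad\tau=\frac{\eta^2}{54},\qquad\gamma=\frac{\varepsilon\tau}4.$$
For $w=(x,u,\theta,v)\in\mathbb R^{4d}$, let $\Pi w=(v-x,\,u-\theta)$.

> **Algorithm 1: `Atlas`**
>
> **Input:** $\gamma$-atlases $\mathcal A$ of $\mathcal X$ and $\mathcal A'$ of $\Theta$.
>
> 1. Draw $\xi\sim\mathcal N(0,\eta^2I_{2d})$.
> 2. For each pair of charts in $\mathcal A\times\mathcal A'$:
>    - Write their product as $\{p+Sz:z\in\mathbb R^{2d}\}$ with $S^\top S=I$ and $S^\top p=0$. Using a singular value decomposition, choose $S$ so that $\Pi S=U\mathrm{diag}(\sigma)$ with $U$ orthogonal.
>    - Let $g=U^\top(\xi-\Pi p)$ and $J=\{i:\sigma_i\le\tau\}$. Skip the pair if $|g_i|>6\tau$ for some $i\in J$.
>    - List all $z$ with $z_i=g_i/\sigma_i$ for $i\notin J$ and $z_i\in\eta\mathbb Z\cap[-4,4]$ for $i\in J$.
>    - For each listed $z$, let $\hat u$ be the $u$-block of $p+Sz$. Compute $\hat x\in\arg\max_{\mathcal X}\hat u^\top x$, and then $\hat\theta\in\arg\max_\Theta\hat x^\top\theta$.
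>
> **Output:** the best pair $(\hat x,\hat\theta)$ found.

### 3.2 Rationale and Correctness

**Theorem 2.** Let $\mathcal X$ and $\Theta$ lie in the unit ball. With probability at least $0.98$, `Atlas` returns a feasible pair with value at least $\mathrm{val}-7\varepsilon$. In expectation, it uses $O(d^3|\mathcal A||\mathcal A'|)$ operations and at most $2|\mathcal A||\mathcal A'|$ oracle calls.

*Proof.* <u>Step 1: Each pair lists at most one point on average.</u> The objects $p$, $U$ and $J$ do not depend on $\xi$. So the $g_i$ are independent Gaussians with variance $\eta^2$. The pair survives with probability at most $(6\tau/\eta)^{|J|}=(\eta/9)^{|J|}$. If it survives, it lists at most $(9/\eta)^{|J|}$ points.

<u>Step 2: A perturbed problem.</u> Write $\xi=(a,b)$ and consider maximizing $x^\top\theta+a^\top\theta+b^\top x$. The optimal value is convex in $\xi$, hence differentiable almost everywhere. The maximizer $(x^\star,\theta^\star)$ is therefore unique almost surely.

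By Markov's inequality, $\|\xi\|\le\varepsilon$ with probability at least $0.98$. We work on this event, on which $x^{\star\top}\theta^\star\ge\mathrm{val}-3\varepsilon$.

The point $x^\star$ is the unique maximizer over $\mathcal X$ in direction $u^\star=\theta^\star+b$. Likewise, $\theta^\star$ is the unique maximizer over $\Theta$ in direction $v^\star=x^\star+a$. So $w^\star=(x^\star,u^\star,\theta^\star,v^\star)$ lies within $\sqrt2\gamma$ of some product of charts. It also satisfies $\Pi w^\star=\xi$.

<u>Step 3: That pair lists a point close to $w^\star$.</u> Let $z^\star=S^\top w^\star$, so that $\|z^\star\|\le\sqrt{10}$. Since $\|\Pi\|=\sqrt2$,
$$\|g-\sigma\odot z^\star\|\le2\gamma.$$
Thus $|g_i|\le4\tau+2\gamma\le6\tau$ for $i\in J$, and the pair survives. Outside $J$, each listed $z$ differs from $z^\star$ by at most $2\gamma/\tau=\varepsilon/2$ in norm. On $J$, some listed $z$ differs from $z^\star$ by at most $\varepsilon/10$. For this $z$ we have $\|p+Sz-w^\star\|\le\varepsilon$, and so $\|\hat u-\theta^\star\|\le2\varepsilon$. Therefore
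$$\hat x^\top\hat\theta\ge\hat x^\top\theta^\star\ge\hat x^\top\hat u-2\varepsilon\ge x^{\star\top}\hat u-2\varepsilon\ge x^{\star\top}\theta^\star-4\varepsilon.\qquad∎$$

**Remark 1.** The same proof handles sets of different dimensions and objectives $x^\top A\theta+b_0^\top x+a_0^\top\theta$ with $\|A\|+\|a_0\|+\|b_0\|\le1$. One replaces $\Pi$ by the affine map $w\mapsto(v-A^\top x-a_0,\ u-A\theta-b_0)$ and takes $\hat\theta$ to be the best response to $\hat x$.

## 4 `Atlas` for Quadratically Convex Sets

### 4.1 Low Rank Gives a Small Atlas

The rank concerns one slice of $K$ at a time, while an atlas must cover the whole boundary of $\mathcal X$. The next theorem connects the two.

**Theorem 3.** Let $\mathcal X$ be quadratically convex, let $0<\gamma\le1/d$, and put $\delta=\gamma^3/(600d^5)$. Given $r\ge r_\delta(\mathcal X)$, one can construct a $14d\gamma$-atlas of $\mathcal X$ in time $(d/\gamma)^{O(r)}$.

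*Proof.* Put $\sigma=\gamma^2/(16d)$ and $\kappa=2d^2\delta$. Let $\Lambda_\sigma$ be the set of $\lambda\in\Lambda$ such that $\lambda^\top z=1$ for some $z\in K$ with $z\ge\sigma\mathbf 1$. We first show that each element of $\Lambda_\sigma$ is nearly determined by $O(r)$ indices and numbers.

No set of size greater than $r$ is $\delta$-rigid. Since $K$ is down-closed, this gives an exchange property.

**(E)** Let $|B|>r$, $z\in K$ and $\lambda\in\Lambda$. Then some $y\in K$ has a zero entry in $B$ and satisfies
$$z_{\bar B}-\delta\mathbf 1\le y_{\bar B}\le z_{\bar B},\qquad\lambda^\top y\ge\lambda^\top z-d\delta.$$

<u>Step 1: Every multiplier is nearly tight at one of few points.</u> Let $\sigma_0=\sigma-d\delta$, which is at least $\sigma/2$. Let $Z$ be the set of vectors in $[0,1]^d$ whose entries lie in $\{\sigma_0,\sigma_0+\delta,\sigma_0+2\delta,\dots\}$, with at most $r$ entries different from $\sigma_0$. Then $|Z|\le(1+d/\delta)^r$. We claim that each $\lambda\in\Lambda_\sigma$ satisfies $\lambda^\top z\ge1-\kappa$ for some $z\in Z\cap K$.

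Start from $z\in K$ with $z\ge\sigma\mathbf 1$ and $\lambda^\top z=1$. While $B=\{i:z_i>\sigma\}$ has more than $r$ elements, take $y$ from (E). Move $z$ toward $y$ until an entry in $B$ first reaches $\sigma$. Entries outside $B$ do not increase, so $B$ shrinks and there are at most $d$ moves.

Each move lowers $\lambda^\top z$ by at most $d\delta$, and lowers each entry outside $B$ by at most $\delta$. At the end, $z\ge\sigma_0\mathbf 1$ and $\lambda^\top z\ge1-d^2\delta$. Now lower the entries outside $B$ to $\sigma_0$ and round the others down to the grid. This costs at most another $d^2\delta$, which proves the claim.

<u>Step 2: At each such point, $r$ entries determine the multiplier.</u> Fix $z\in Z\cap K$ such that $D=\{\lambda\in\Lambda:\lambda^\top z\ge1-2\kappa\}$ is nonempty. We claim that some $B$ with $|B|\le r$ satisfies
$$\|v\|_\infty\le\gamma+\|v_B\|_1\quad\text{for all }v\in D-D.\tag{3}$$

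We use the maximal volume principle [17]. Choose $s\ge0$, a matrix $V$ with $s$ rows from $D-D$, and a set $B$ of $s$ columns, so as to maximize $\gamma^{-s}|\det V_B|$. The empty determinant is $1$, so $V_B$ is invertible.

Add to $V_B$ a row $v\in D-D$ and a column $j\notin B$, and expand the determinant along the new row. Maximality gives
$$|v_j|\,|\det V_B|\le(\gamma+\|v_B\|_1)\,|\det V_B|,$$
which is (3). Comparing with minors of size $s-1$ shows that all entries of $V_B^{-1}$ are at most $1/\gamma$ in absolute value.

It remains to show $s\le r$. Suppose that $s>r$. The rows of $V$ are differences of $2s$ elements of $D$. Let $\bar\lambda$ be the average of these elements, and apply (E) to $(B,z,\bar\lambda)$. The resulting $y$ has $\bar\lambda^\top y\ge1-3\kappa$. Each of the $2s$ elements has inner product at most $1$ with $y$, and hence at least $1-6d\kappa$. So each row $v$ of $V$ satisfies
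$$|v^\top y|\le6d\kappa,\qquad|v^\top z|\le2\kappa,\qquad|v_{\bar B}^\top(y-z)_{\bar B}|\le\kappa.$$
Therefore $\|V_B(y-z)_B\|_\infty\le9d\kappa$, and
$$\|(y-z)_B\|_\infty\le9d^2\kappa/\gamma<\sigma/2.$$
But $y$ has a zero entry in $B$, while all entries of $z$ are at least $\sigma/2$. This contradiction proves the claim.

<u>Step 3: Computing a net.</u> Enumerate all triples $(z,B,t)$ with $z\in Z$, $|B|\le r$ and $t\in([0,1]\cap\frac\gamma d\mathbb Z)^B$. There are $(d/\gamma)^{O(r)}$ of them. For each triple, minimize the convex function
$$\lambda\mapsto\max\Big\{\frac{1-\lambda^\top z}\kappa,\ \frac d\gamma\|\lambda_B-t\|_\infty\Big\}$$
over $\Lambda$ to additive accuracy $1$, and store the result $\hat\lambda$.

Let $\lambda\in\Lambda_\sigma$. Take $z$ from Step 1, $B$ from Step 2, and $t$ nearest to $\lambda_B$. The function is at most $1$ at $\lambda$, so it is at most $2$ at $\hat\lambda$. Both points then lie in $D$, and (3) gives $\|\lambda-\hat\lambda\|_\infty\le4\gamma$.

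<u>Step 4: From multipliers to charts.</u> The atlas consists of the subspaces $\{(x,u):u=\hat\mu\hat\lambda\odot x\}$, where $\hat\lambda$ is a stored vector and $\hat\mu\in\gamma\mathbb Z\cap[0,3\sqrt d]$.

Let $x$ maximize $u^\top x$ over $\mathcal X$, with $\|u\|<2$. Then $x$ is the Euclidean projection of $s=x+u$ onto $\mathcal X$. Change each entry of $s$ by at most $\gamma$ to obtain $s'$ with $|s_i'|\ge\gamma$ for all $i$. Let $x'$ be the projection of $s'$ and put $u'=s'-x'$. Projections are firmly nonexpansive, so $\|(x,u)-(x',u')\|\le\sqrt d\gamma$.

If $u'=0$, the chart with $\hat\mu=0$ contains $(x',u')$. Otherwise, the KKT conditions give $u'=\mu\lambda\odot x'$, with $\lambda\in\Lambda$, $\lambda^\top x'^2=1$ and $0\le\mu=u'^\top x'\le3\sqrt d$. Since $s_i'=(1+\mu\lambda_i)x_i'$, we have $x_i'^2\ge\sigma$ for all $i$. So $\lambda\in\Lambda_\sigma$. Replacing $(\mu,\lambda)$ by the nearest $(\hat\mu,\hat\lambda)$ moves $u'$ by at most $13d\gamma$. ∎

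*Proof of Theorem 1(i).* Divide $\mathcal X$ by $\sqrt d$ and $\Theta$ by $\|c\|+\|W^{-1/2}\|$. Both sets now lie in the unit ball, and the optimal value is at least $1/(2\sqrt d)$. The map $(x,u)\mapsto(x/\sqrt d,u)$ sends charts to charts and does not increase distances. Apply Theorem 2 with accuracy $\varepsilon/(14\sqrt d)$. Use the atlas of Theorem 3 for $\mathcal X$ and the atlas of Section 3.1 for $\Theta$. Every tolerance involved is $(\varepsilon/d)^{O(1)}$. ∎

### 4.2 Confidence Sets That Are Not Ellipsoids

**Corollary 2.** Assume (H), and let $(\mathcal X_d)$ and $(\mathcal Y_d)$ be sequences of quadratically convex sets. Consider maximizing the objectives of Remark 1 over $\mathcal X_d\times\mathcal Y_{d'}$ to additive accuracy $\varepsilon$. This can be done in time $\exp(\mathrm{polylog}(dd'/\varepsilon))$ if and only if both sequences have rank $r_\delta\le\mathrm{polylog}(d/\delta)$.

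*Proof.* Sufficiency follows from Theorem 3 and Remark 1.

For necessity, the support function of $\mathcal Y_{d'}$ is dual to a 2-convex lattice norm. It is therefore 2-concave, and has cotype 2 with an absolute constant [18]. Such a norm on $\mathbb R^{d'}$ is $(1+\varepsilon)$-Euclidean on some $d$-dimensional subspace once $d'\ge\mathrm{poly}(d/\varepsilon)$ [19]. By duality, some linear image of $\mathcal Y_{d'}$ is within a factor $1+\varepsilon$ of the unit ball of $\mathbb R^d$. With this linear map as advice, the assumed algorithm solves $P_B$ on $\mathcal X_d$ with ellipsoidal $\Theta$. Corollary 1 then bounds the rank of $\mathcal X_d$. The two sequences play symmetric roles. ∎

## 5 `Atlas` for Law-Invariant Families

Let $\mathcal X_d$ be compact, convex, permutation-invariant subsets of the $\ell_1$ unit ball, with support functions $h_d$. Call the family *law-invariant* if $h_{jd}(\theta,\dots,\theta)=h_d(\theta)$ for all $j$, $d$ and $\theta$. Call it *second-order* if, in addition, $h_d(\theta)$ depends only on the minimum, maximum, mean and variance of the entries of $\theta$.

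**Theorem 4.** Consider solving $P_B$ on a law-invariant family to additive accuracy $\varepsilon\max_\Theta\|\theta\|$. If the family is second-order, `Atlas` does so in time polynomial in $1/\varepsilon$ and the input length. Otherwise no algorithm does, unless $\mathcal{NP}\subset\mathcal P/\mathrm{poly}$.

*Proof of the first claim.* Let $u$ be a point of differentiability of $h_d$ with distinct entries, and let $x=\nabla h_d(u)$. Let $i$ and $j$ index the smallest and largest entries of $u$. Let $P$ be the orthogonal projection onto $\{v:v_i=v_j=\mathbf 1^\top v=0\}$.

A small rotation of $Pu$ within the range of $P$ preserves all four statistics. Hence $Px$ and $Pu$ are collinear. So $(x,u)$ lies on a chart of the form
$$(I-P)x=t,\qquad\cos(\omega)Px=\sin(\omega)Pu.$$
Here $t$ ranges over a ball of dimension at most three. Discretizing $t$ and $\omega$ gives $O(d^2\gamma^{-4})$ charts that cover all such pairs to within $\gamma$. Every other point of differentiability is a limit of these points, and the gradients converge. So these charts form a $\gamma$-atlas, and Theorem 2 applies. ∎

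The second claim is proved in Appendix A.

After normalization, the simplex and the $\ell_1$ and $\ell_2$ balls are second-order, and so are their Minkowski sums and convex hulls. In contrast, the vectors $(-2,-1,-1,1,1,2)$ and $(-2,-\sqrt2,0,0,\sqrt2,2)$ share all four statistics but have different support values for each of the following families. These families are therefore hard:

- $\ell_p$ balls with $p\notin\{1,2\}$;
- the subset polytopes $\{0\le x\le\mathbf 1/d:\ \mathbf 1^\top x=1/2\}$;
- the permutohedra generated by $((2i-1)/d^2)_{i\le d}$.

## 6 Future Work

We leave three questions open. The first is whether a finer invariant removes the logarithmic factor in Corollary 1. The second is whether hard ellipsoids arise along actual runs of LinUCB with stochastic rewards. The third is whether `Atlas` can be made practical: our exponents are large, and we have not tested the algorithm numerically.

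## References

[1] R. Zhang, H. Hadiji, R. Combes. Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids. arXiv:2511.07504, 2025.

[2] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[3] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[4] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.

[5] A. Barvinok. Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom., 1993.

[6] D. Bienstock. A note on polynomial solvability of the CDT problem. SIAM J. Optim., 2016.

[7] D. Bienstock, A. Michalka. Polynomial solvability of variants of the trust-region subproblem. SODA, 2014.

[8] S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. COLT, 2018.

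[9] Y. Nesterov. Global quadratic optimization via conic relaxation. CORE Discussion Paper, 1998.

[10] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Inapproximability of matrix $p\to q$ norms. SIAM J. Comput., 2023.

[11] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.

[12] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. STOC, 2021.

[13] M. Abeille, D. Janz, C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.

[14] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

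[17] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math., 2001.

[18] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

[19] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.

[20] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[21] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

[22] C. Müller. *Spherical Harmonics*. Springer, 1966.

## Appendix A: Proofs for Section 5

*Proof of the second claim of Theorem 4.* We build an ellipsoid on whose boundary the empirical law of the entries depends, up to a small error, only on the value of a given cubic form.

<u>Step 1: A Lipschitz function of a law.</u> Since the family is not second-order, there are $\theta^0,\theta^1\in\mathbb R^{d_0}$ with $h_{d_0}(\theta^1)>h_{d_0}(\theta^0)$ that have the same minimum $\ell$, maximum $\ell'$, mean and variance. Necessarily $\ell<\ell'$ and $d_0\ge3$.

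Let $\iota:[-1,1]\to[\ell,\ell']$ be the increasing affine bijection. Delete one smallest and one largest entry of $\theta^l$, and let $\iota(Z_l)$ be a uniformly chosen remaining entry. Then $Z_0$ and $Z_1$ have the same first two moments.

For an integer $j\ge1$, put $m=j(d_0-2)$ and define the convex function
$$g(z)=\frac{h_{jd_0}(\ell\mathbf 1_j,\ \ell'\mathbf 1_j,\ \iota(z))}{d_0(\ell'-\ell)},\qquad z\in[-1,1]^m.$$
Let $z$ lie in the open cube, and let $x$ be an action attaining this support value. By permutation invariance, each of the last $m$ entries of $x$ is at least each of its first $j$ entries, and at most each of the next $j$. Since $\|x\|_1\le1$, the last $m$ entries are at most $1/j$ in absolute value. Hence $|g(z)-g(z')|\le\|z-z'\|_1/m$.

So $g$ is a 1-Lipschitz function of the empirical law of $z$, in the Wasserstein distance $W_1$. Extend it to a 1-Lipschitz function $G$ on all laws on $[-1,1]$. The values of $G$ at the laws of $Z_1$ and $Z_0$ differ by $20\alpha$, where $\alpha\in(0,1/10]$ does not depend on $j$.

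<u>Step 2: A hard cubic.</u> We use a form due to Nesterov [20]. Take a graph with $k$ vertices, edge set $E$ and clique number $\omega$. On $n=k+\binom k2$ variables, define
$$F(u)=\sum_{\{i,i'\}\in E}u_iu_{i'}u_{ii'}.$$
The Motzkin–Straus theorem [21] states that the maximum of $\sum_Ey_iy_{i'}$ over the simplex is $(1-1/\omega)/2$. With Cauchy–Schwarz, it shows that $F$ maps the unit sphere onto $[-\tau_\omega,\tau_\omega]$, where
$$\tau_\omega=\sqrt{\tfrac2{27}(1-1/\omega)}<0.28.$$
For $2\le\omega\le k$, we have $\tau_\omega-\tau_{\omega-1}\ge1/(8k^2)$.

The form $F$ is multilinear, hence harmonic. Let $a$ be uniform on the unit sphere of $\mathbb R^n$. Let $b$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{n+6}$. For unit $u$ and smooth $\varphi$,
$$\mathbb E[\varphi(a^\top u)F(a)]=\frac{F(u)\,\mathbb E\varphi'''(b)}{n(n+2)(n+4)}.\tag{4}$$
Indeed, by the Funk–Hecke formula [22], the left side equals $F(u)\mathbb E[\varphi(a_1)P_3(a_1)]$, where $P_3(s)=((n+2)s^3-3s)/(n-1)$. By Rodrigues' formula, $P_3$ times the density of $a_1$ is proportional to the third derivative of the density of $b$. Integrating by parts three times gives (4) up to a constant, and taking $\varphi(s)=s^3$ identifies the constant.

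<u>Step 3: A random affine function of $u$.</u> On $I=[-1+\alpha,1-\alpha]$, define
$$R(t)=\tfrac12\mathbb E\big[((1-\alpha)Z_1-t)_+^2-((1-\alpha)Z_0-t)_+^2\big].$$
Then $|R|\le2$. Since the first two moments match, Taylor's formula gives
$$\mathbb E\varphi((1-\alpha)Z_1)-\mathbb E\varphi((1-\alpha)Z_0)=\int_IR\,\varphi'''.\tag{5}$$

For $s\in[0,1]$, draw an affine function $L(u)$ as follows.

- With probability $\alpha$, take $L(u)=t+\alpha a^\top u$. Here $(t,a)$ has density $1+R(t)F(a)$ with respect to the uniform law on the product of $I$ and the sphere.
- Otherwise, take the constant $(1-\alpha)Z_l+\alpha b$, where $l$ is Bernoulli with mean $s$ and all variables are independent.

The density is valid because $|RF|<1$ and $\mathbb EF(a)=0$. Also, $|L|\le1$ on the unit ball.

Let $\pi_s$ be the law that $L(u)$ would have for unit $u$ if $F$ were zero. It does not depend on $u$, and it is affine in $s$. By (4) and (5), the actual law of $L(u)$ is $\pi_{s+\eta F(u)}$ whenever this index lies in $[0,1]$, where
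$$\eta=\frac{\alpha^4}{2(1-\alpha)^2n(n+2)(n+4)}.$$

<u>Step 4: Choosing $s$.</u> The function $f(s)=G(\pi_s)$ is 2-Lipschitz. For $l\in\{0,1\}$, the law $\pi_l$ is within $4\alpha$ of the law of $Z_l$. So $f(1)-f(0)\ge12\alpha$.

Let $s^\star$ maximize $f(s)-\alpha s$ on $[0,1-\eta]$. Then $f(s^\star)\ge f(0)+9\alpha$, and hence $s^\star\ge\eta$.

To test whether $\omega\ge\omega_0$, where $2\le\omega_0\le k$, use $s=s^\star-\eta\tau_{\omega_0}$. All indices $s+\eta F(u)$ then lie in $[0,1]$. If $\omega\ge\omega_0$, some unit $u$ has $f(s+\eta F(u))=f(s^\star)$. Otherwise every index is at most $s^\star-\eta/(8k^2)$. By the choice of $s^\star$, every unit $u$ then satisfies
$$f(s+\eta F(u))\le f(s^\star)-\frac{\alpha\eta}{8k^2}.$$

<u>Step 5: Sampling the ellipsoid.</u> Let $z(u)=(L_1(u),\dots,L_m(u))$, with independent copies of $L$. Put $\epsilon_0=\alpha\eta/(80k^2)$. For a fixed unit $u$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the empirical law of $z(u)$ is within $\epsilon_0$ of the law of $L(u)$ in $W_1$, except with probability $2e^{-m\epsilon_0^2/2}$.

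Both laws are $\alpha$-Lipschitz in $u$. Take a union bound over an $\epsilon_0$-net of the sphere of size $(3/\epsilon_0)^n$. For some $m=\mathrm{poly}(k)$, with probability at least $0.99$,
$$|g(z(u))-f(s+\eta F(u))|\le2\epsilon_0\quad\text{for all unit }u.$$

By convexity, the maximum of $g(z(u))$ over the unit ball is attained on the sphere. Up to a fixed factor, it is the value of $P_B$ on $\mathcal X_{jd_0}$ with the flat ellipsoid
$$\{(\ell\mathbf 1_j,\ \ell'\mathbf 1_j,\ \iota(z(u))):\ \|u\|\le1\}.$$
This maximum is at least $f(s^\star)-2\epsilon_0$ if $\omega\ge\omega_0$, and at most $f(s^\star)-8\epsilon_0$ otherwise. The gap is inverse-polynomial in $k$. It survives rounding the data and slightly thickening the ellipsoid to make it full-dimensional.

The laws of $Z_0$ and $Z_1$ and the numbers $\ell$, $\ell'$, $\alpha$, $s^\star$ and $f(s^\star)$ do not depend on the edges of the graph, so they can be given as advice. A polynomial-time algorithm for $P_B$ would thus put Clique in $\mathcal{BPP}/\mathrm{poly}=\mathcal P/\mathrm{poly}$. ∎
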